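# Affine Vector Equilibrium Problems. Complexity of Recognizing a Convex Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu's theorem on the convexity of solution sets of vector equilibrium problems fails for linear data. We ask what an exact convexity criterion would cost for monotone affine problems with rational data on a polytope, ordered by the nonnegative orthant. Deciding convexity is coNP-complete for every fixed number $m\geqslant2$ of criteria, and complete for the universal theory of the reals when $m$ is part of the input. For linear criteria it is polynomial when $m\leqslant2$ and coNP-complete when $m\geqslant3$. The results hold for both weak and Pareto solutions.

**Key words:** Computational complexity, Convexity, Efficient set, Monotonicity, Vector equilibrium problem

## 1. Introduction

Let $D\subset\mathbb R^n$ be a nonempty polytope and let $C=\mathbb R^m_+$. Let the criteria $g_i(x)=M_ix+q_i$, $i=1,\dots,m$, be monotone, that is, $\langle M_ix,x\rangle\geqslant0$ for all $x$. Put
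$$G(x,y)=\big(\langle g_1(x),y-x\rangle,\dots,\langle g_m(x),y-x\rangle\big).$$
We study two vector equilibrium problems, labelled as in Fu [6]:

(VEP 1) Find $x\in D$ such that $G(x,y)\notin-\operatorname{int}C$, $\forall y\in D$;

(VEP 3) Find $x\in D$ such that $G(x,y)\notin-C\setminus\{0\}$, $\forall y\in D$.

Their solution sets are denoted by $E$ and $E_*$, so that $E_*\subset E$. The problem is called *linear* if all $M_i=0$. In that case $E$ and $E_*$ are the weakly efficient set and the efficient set of a multiobjective linear program. If the $g_i$ are gradients of strongly convex quadratic functions, then $E$ is the Pareto set of these functions.

Fu [6, Theorems 3 and 4] asserts that $E$ and $E_*$ are convex for a class of naturally quasi-concave problems which contains all those above. This is incorrect, as a standard linear example shows (Example 1). The known positive results on the shape of such sets concern weaker properties, mainly connectedness (see [5, 7, 8, 17]).

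One may ask which further hypothesis would restore convexity. If it passes to convex subsets of $D$, as Fu's hypotheses do here, then it forces the criteria to be parallel at every interior point outside $E$ (Proposition 1). A useful hypothesis must therefore involve the shape of $D$. The best repair would be a necessary and sufficient condition that can be checked from the data.

This paper determines the complexity of checking such a condition. The data are rational, and $D$ is given by inequalities. For each of the questions "Is $E$ convex?" and "Is $E_*$ convex?" we obtain the following classification, in which $\forall\mathbb R$ is the class of the universal theory of the reals.

| | $m=1$ | $m=2$ | fixed $m\geqslant3$ | $m$ in the input |
|---|---|---|---|---|
| linear | always convex | polynomial | coNP-complete | coNP-complete |
| monotone affine | always convex | coNP-complete | coNP-complete | $\forall\mathbb R$-complete |

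The lower bounds in the second row hold already for strongly convex quadratic optimization, the last one even on a box. For three linear criteria and $D\subset[0,1]^n$, it is hard even to distinguish a convex solution set from one that fails midpoint convexity by the largest amount possible in the maximum norm.

The closest earlier results known to us are the following. Benson [4] tests by linear programming whether every feasible point of a multiobjective linear program is efficient. Bemporad, Fukuda and Torrisi [3] recognize convexity of the union of two given polyhedra. Ahmadi et al. [2] prove that recognizing convex quartic polynomials is NP-hard. We know of no earlier complexity classification for convexity of solution sets. Our reductions use a variant of a polytope of Matsui [11] (see also Pardalos and Vavasis [12]), the sawtooth approximation of a parabola used by Yarotsky [16], and the device of repeated squaring (see [14]).

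## 2. Preliminaries

Write $D=\{x:Ax\leqslant b\}$, with rows $A_j$, and let $I(x)=\{j:A_jx=b_j\}$. A *weight* is a nonzero $\lambda\in\mathbb R^m_+$. We write $\lambda>0$ if all its coordinates are positive. Put $g_\lambda=\sum_i\lambda_ig_i$ and
$$T(\lambda)=\{x\in D:\langle g_\lambda(x),y-x\rangle\geqslant0,\ \forall y\in D\}.$$
This set is nonempty by the Hartman–Stampacchia theorem. It is convex because each coordinate of $G(\cdot,y)$ is concave. If $g_i=\nabla h_i$, it is the set of minimizers of $h_\lambda=\sum_i\lambda_ih_i$ on $D$. Standard facts on linear programming and on the size of rational solutions are taken from [15].

LEMMA 1. *We have $E=\bigcup_\lambda T(\lambda)$ and $E_*=\bigcup_{\lambda>0}T(\lambda)$. A point $x\in D$ belongs to $T(\lambda)$ if and only if*
$$g_\lambda(x)+\sum_{j\in I(x)}p_jA_j^{\top}=0\quad\text{for some }p_j\geqslant0.\tag{1}$$

*Proof.* Fix $x$ and consider the multiobjective linear program with objective $G(x,\cdot)$. The formula for $E$ follows by separation, that for $E_*$ by Isermann's theorem [9], and (1) by linear programming duality. □

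In particular, membership of a rational point in $E$ or $E_*$ is decided by a linear program in $(\lambda,p)$. If $m=1$, then $E=E_*=T(1)$ is convex.

REMARK 1. Our problems satisfy all hypotheses of [6, Theorems 3 and 4], with $H=0$ and $K=B=D$. Indeed, $G$ is continuous, monotone, zero on the diagonal, affine in $y$ and $C$-concave in $x$. The set $D$ is compact, and $C$ has a base.

EXAMPLE 1. Let $D$ be the triangle with vertices $(0,3),(1,1),(3,0)$, and let $G(x,y)=y-x$. Then $E=E_*$ is the union of the two edges through $(1,1)$, which is not convex. The proof in [6] represents $E$ as an intersection of scalar solution sets, where a union is required.

PROPOSITION 1. *Suppose that the solution set of (VEP 1) is convex whenever $D$ is replaced by a nonempty closed convex subset. Then, for each $x\in(\operatorname{int}D)\setminus E$, the vectors $g_1(x),\dots,g_m(x)$ are positive multiples of one another.*

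*Proof.* Choose $d$ with $\langle g_i(x),d\rangle<0$ for all $i$. It suffices to exclude that two vectors $g_i(x),g_j(x)$ are linearly independent. If they are, they remain independent as functionals on some plane $\Pi$ containing $d$. Both this independence and the inequalities for $d$ persist on a small disc $K\subset D\cap(x+\Pi)$ centred at $x$.

Because of $d$, every solution on $K$ lies on the boundary circle. The scalar problems for $g_i$ and $g_j$ on $K$ give two such solutions. They are distinct, since otherwise both functionals would vanish on the same tangent direction. Their midpoint is not a solution, a contradiction. □

DEFINITION 1 ([14]). The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals, built from polynomial equations and inequalities with rational coefficients. The class $\forall\mathbb R$ consists of their complements. It contains coNP.

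We need three published results.

LEMMA 2.

(i) ([13]) *Existential sentences with a fixed number of real variables are decidable in time polynomial in their length and their degrees.*

(ii) ([1]) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$.*

(iii) ([10]) *If an integer polynomial of degree $d$ in $k$ variables, with coefficients of bit size at most $\tau$, is positive on $\{u\geqslant0:\sum u_i\leqslant1\}$, then its minimum there is at least $2^{-(\tau+1)d^{k+1}}d^{-(k+1)d^{k+1}}$.*

## 3. Upper bounds

THEOREM 1. *For each of the sets $E$ and $E_*$, the problem of deciding convexity*

(i) *is solvable in polynomial time for linear problems with $m=2$;*

(ii) *belongs to coNP for linear problems with arbitrary $m$;*

(iii) *belongs to coNP for every fixed $m$;*

(iv) *belongs to $\forall\mathbb R$ in general.*

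*Proof.* Let $\mathcal E$ be the set in question. Call every weight admissible if $\mathcal E=E$, and only the positive weights if $\mathcal E=E_*$.

(i) Here each $T(\lambda)$ is a face of $D$. Let $e_1,e_2$ be the unit weights. For $\mathcal E=E$, choose $x^i$ in the relative interior of $T(e_i)$. For $\mathcal E=E_*$, choose $x^i$ minimizing the other objective on $T(e_i)$. These points belong to $\mathcal E$ and are computable by linear programming. We claim that $\mathcal E$ is convex if and only if it contains $(x^1+x^2)/2$.

Only sufficiency needs proof. Let the midpoint lie in $T(\lambda)$ with $\lambda$ admissible. This face then contains $x^1$ and $x^2$. Any admissible $\mu$ has the form $\alpha\lambda+\beta e_i$ for some $i$ and some $\alpha,\beta\geqslant0$. If $\alpha>0$, then $T(\mu)\subset T(\lambda)$, because the objectives for $\lambda$ and $e_i$ have the common minimizer $x^i$. If $\alpha=0$, then $\mathcal E=E$, and the face $T(\lambda)$ contains $T(e_i)$ because it contains a relative interior point of it. Hence $\mathcal E=T(\lambda)$.

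(ii) By (1), membership of $x\in D$ in $\mathcal E$ depends only on $I(x)$. Suppose that $x,y\in\mathcal E$ and that some point between them is not in $\mathcal E$. That point has active set $I(x)\cap I(y)$. Replace $x,y$ by rational points of polynomial size with the same active sets. These two points and their midpoint certify nonconvexity.

(iii) A point $z\in D$ lies outside $E$ exactly when there are $\varepsilon>0$ and $d$ in the cone $\{d:A_jd\leqslant0,\ j\in I(z)\}$ such that
$$\langle g_i(z),d\rangle\leqslant-\varepsilon\quad\text{for all }i.\tag{2}$$
For $E_*$, replace (2) by
$$\langle g_i(z),d\rangle\leqslant0\quad\text{for all }i,\qquad\sum_i\langle g_i(z),d\rangle\leqslant-\varepsilon.\tag{3}$$
The cone has rational generators of polynomial size. By Carathéodory's theorem, applied to its image in $\mathbb R^m$, we may take $d$ to be a nonnegative combination of $m$ of them.

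To certify nonconvexity, guess index sets $I,J$ and vectors $d^1,\dots,d^m$ of polynomial size with $A_jd^k\leqslant0$ for $j\in I\cap J$. Introduce $3m+1$ real parameters $\omega=(\lambda,\mu,\rho,t)$, where $\lambda,\mu$ are admissible, $\rho\in\mathbb R^m_+$ and $0<t<1$. Consider the following system in the unknowns $(x,y,p,p',\varepsilon)$:

- $0\leqslant\varepsilon\leqslant1$;
- $A_jx=b_j$ for $j\in I$, and $A_jx+\varepsilon\leqslant b_j$ for $j\notin I$;
- the same conditions for $y$ and $J$;
- condition (1) for $(x,\lambda,p)$ with index set $I$, and for $(y,\mu,p')$ with index set $J$;
- condition (2), respectively (3), for $z=(1-t)x+ty$ and $d=\sum_k\rho_kd^k$.

The set $\mathcal E$ is nonconvex if and only if, for some guess and some $\omega$, this system has a solution with $\varepsilon>0$.

For fixed $\omega$ the system is linear, and its solution set contains no line. Hence the maximum of $\varepsilon$ is attained at a vertex. Guess also a square subsystem defining that vertex. Cramer's rule expresses its solution by quotients of determinants. These are polynomials in $\omega$ of polynomially bounded degree. Since $m$ is fixed, they can be computed in polynomial time by interpolation.

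It remains to check that, for some permitted $\omega$, the denominator is nonzero and the resulting point solves the whole system with $\varepsilon>0$. This is an existential sentence in $3m+1$ variables, and Lemma 2(i) applies.

(iv) By (1), written with complementarity equations, the relation $x\in\mathcal E$ has an existential description of polynomial size. By definition, so has the relation $z\in D\setminus\mathcal E$. Thus nonconvexity is in $\exists\mathbb R$. □

## 4. Lower bounds for two and three criteria

Throughout this section, $\varphi$ is a Boolean formula in $k$ variables, in conjunctive normal form with three literals in each clause. Deciding its satisfiability is NP-complete. Put $S=\sum_{j=1}^k3^j$.

THEOREM 2. *From $\varphi$ one can construct in polynomial time a linear problem with three criteria and $D\subset[0,1]^n$ such that:*

(i) *if $\varphi$ is unsatisfiable, then $E=E_*$ is a face of $D$;*

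(ii) *if $\varphi$ is satisfiable, then $E_*$ contains two points whose midpoint has distance $1/2$ from $E$ in the maximum norm.*

The value $1/2$ cannot be increased, since the midpoint of two points of the unit cube is within $1/2$ of both. The proof rests on two lemmas. The first adapts the construction of [11].

LEMMA 3. *One can construct in polynomial time a polytope $Q$ in a unit cube and linear functions $s,t$ such that $0\leqslant s\leqslant S$ and $s^2\leqslant t\leqslant S^2$ on $Q$, and:*

(i) *if $\varphi$ is unsatisfiable, then $t\geqslant s^2+2$ on $Q$;*

(ii) *if $\varphi$ is satisfiable, then $t(v^*)=s(v^*)^2$ for some $v^*\in Q$.*

*The centre of the cube satisfies all defining inequalities of $Q$ strictly.*

*Proof.* The coordinates are $\xi_j\in[0,1]$ and $\eta_{ij}\in[0,1]$ for $i<j$. Require $\eta_{ij}\geqslant\xi_i+\xi_j-1$. Give the literals the values $\xi_j$ and $1-\xi_j$, and require that the values in each clause have sum at least $1$. The assertion about the centre is immediate. Put
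$$s=\sum_j3^j\xi_j,\qquad t=\sum_j9^j\xi_j+2\sum_{i<j}3^{i+j}\eta_{ij}.$$
Clearly $0\leqslant s\leqslant S$ and $t\leqslant S^2$.

The number $\xi_i\xi_j-\eta_{ij}$ is at most $\xi_i\xi_j$ and at most $(1-\xi_i)(1-\xi_j)$. Averaging these bounds with weights $1-\xi_j$ and $\xi_j$ shows that it is at most $\xi_j(1-\xi_j)$. Since $2\sum_{i<j}3^i=3^j-3$, we get
$$t-s^2=\sum_j9^j\xi_j(1-\xi_j)-2\sum_{i<j}3^{i+j}(\xi_i\xi_j-\eta_{ij})\geqslant\sum_j3^{j+1}\xi_j(1-\xi_j)\geqslant0.\tag{4}$$

A satisfying assignment, with $\eta_{ij}=\xi_i\xi_j$, gives (ii). If $\varphi$ is unsatisfiable, round $\xi$ to a nearest assignment. In a violated clause all three literals have values at most $1/2$, and one has value at least $1/3$. Thus $\xi_j(1-\xi_j)\geqslant2/9$ for some $j$, and (4) gives (i). □

Let $N$ be the least integer with $2^{N-1}\geqslant2S$, and put $\Lambda=4^{N-1}\geqslant4S^2$. The next lemma is a polyhedral form of the sawtooth approximation [16].

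LEMMA 4. *One can construct in polynomial time a polytope $R$ in a unit cube and an affine map of $R$ onto a polygon $P_0$ with*
$$\{\sigma\in\mathbb R^2:|\sigma_2|\leqslant\Lambda-\sigma_1^2-\tfrac14\}\subset P_0\subset\{\sigma\in\mathbb R^2:|\sigma_2|\leqslant\Lambda-\sigma_1^2\}.\tag{5}$$
*The centre of the cube satisfies all defining inequalities of $R$ strictly.*

*Proof.* For $u=(u_0,\dots,u_{N+1})\in[0,1]^{N+2}$, put $\sigma_1=2^{N-1}(2u_0-1)$ and $\sigma_2=\Lambda(2u_{N+1}-1)$. Define $R$ by
$$u_j\leqslant2u_{j-1},\quad u_j\leqslant2-2u_{j-1}\quad(1\leqslant j\leqslant N),\qquad|\sigma_2|\leqslant\sum_{j=1}^N4^{N-j}u_j.$$
These inequalities are strict at the centre. With $f(r)=r(1-r)$, we have
$$4f(u_{j-1})-f(u_j)-u_j=(2u_{j-1}-u_j)(2-2u_{j-1}-u_j).$$
Multiply by $4^{N-j}$ and sum over $j$. Since $4^Nf(u_0)=\Lambda-\sigma_1^2$, we obtain on $R$
$$\sum_{j=1}^N4^{N-j}u_j\leqslant\Lambda-\sigma_1^2-f(u_N).$$
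Equality holds if $u_j=\min(2u_{j-1},2-2u_{j-1})$ for $1\leqslant j\leqslant N$. As $0\leqslant f(u_N)\leqslant1/4$, (5) follows. □

*Proof of Theorem 2.* Let $D$ consist of the points $(\theta_+,\theta_-,u,v_+,v_-)$ with
$$\theta_\pm\geqslant0,\qquad\theta_0:=1-\theta_+-\theta_-\geqslant0,\qquad u\in\theta_0R,\qquad v_\pm\in\theta_\pm Q.$$
Linear inequalities for $D$ are obtained by multiplying the constant terms in the descriptions of $R$ and $Q$ by the respective $\theta$. The polytope $D$ lies in a unit cube. It is the convex hull of its faces $D_0,D_+,D_-$, on which $\theta_0,\theta_+,\theta_-$ respectively equal $1$.

Define an affine map $\pi=(\pi_1,\pi_2)$ by
$$\begin{aligned}\pi_1&=2^{N-1}(2u_0-\theta_0)+s(v_+)+s(v_-),\\ \pi_2&=\Lambda(2u_{N+1}-\theta_0)+t(v_+)-t(v_-)-(\Lambda+1)(\theta_+-\theta_-).\end{aligned}$$
Then $\pi(D_0)=P_0$, and
$$P_\pm:=\pi(D_\pm)=\{(s(v),\pm(t(v)-\Lambda-1)):v\in Q\}.$$
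Lemma 3 and (5) give two facts.

(a) If $\sigma\in P_\pm$, then $\pm\sigma_2<0$ and $(\sigma_1,0)\in\operatorname{int}P_0$.

(b) If $\varphi$ is unsatisfiable, then $|\sigma_2|\leqslant\Lambda-\sigma_1^2-1$ on $P_\pm$, so $P_\pm\subset\operatorname{int}P_0$.

Take $g_i=\nabla h_i$, where
$$h_1=\pi_1,\qquad h_2=\pi_2,\qquad h_3=-\pi_1-\pi_2+\frac{\theta_++\theta_-}{2S+2}.$$
For a weight $\lambda$, put $\ell(\sigma)=(\lambda_1-\lambda_3)\sigma_1+(\lambda_2-\lambda_3)\sigma_2$. Then
$$h_\lambda=\ell\circ\pi+\lambda_3\frac{\theta_++\theta_-}{2S+2}.$$
If $\ell=0$, then $\lambda$ is a positive multiple of $(1,1,1)$ and $T(\lambda)=D_0$. In particular, $D_0\subset E_*$.

Suppose that $T(\lambda)$ contains a point $x\in D_\pm$. Then $\ell\neq0$ and $\ell(\pi(x))\leqslant\min_{P_0}\ell$. Hence $\ell(\pi(x))$ is strictly smaller than every value of $\ell$ on $\operatorname{int}P_0$. By (b), $\varphi$ is satisfiable, and by (a),
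$$\pm(\lambda_2-\lambda_3)>0.\tag{6}$$
Each $T(\lambda)$ is a face of $D$, so its vertices lie in $D_0\cup D_+\cup D_-$. If $\varphi$ is unsatisfiable, it follows that $E=E_*=D_0$. This proves (i). In all cases, (6) shows that no $T(\lambda)$ meets both $D_+$ and $D_-$. Therefore
$$\theta_+\theta_-=0\quad\text{on }E.\tag{7}$$

Now let $\varphi$ be satisfiable and put $s^*=s(v^*)$. Consider the positive weights
$$\lambda^\pm=(2S+1-2s^*,\ 2S+1\pm1,\ 2S+1),$$
for which $\ell(\sigma)=-2s^*\sigma_1\pm\sigma_2$. By (5) and by evaluation at $v^*$,
$$\min_{P_0}\ell\geqslant-(s^*)^2-\Lambda,\qquad\min_{P_\pm}\ell\leqslant-(s^*)^2-\Lambda-1.\tag{8}$$
Since $\lambda_3^\pm/(2S+2)<1$, the face $T(\lambda^\pm)$ misses $D_0$. By (6) it also misses $D_\mp$, so it lies in $D_\pm$. Thus $E_*$ contains a point of $D_+$ and a point of $D_-$. Their midpoint has $\theta_+=\theta_-=1/2$, and (7) gives (ii). □

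By Theorem 1(i), two linear criteria are easy. We next show that allowing either symmetric or skew-symmetric matrices makes them hard.

THEOREM 3. *For $m=2$, deciding convexity of $E$, or of $E_*$, is coNP-hard in each of the following cases:*

(i) *$M_1$ and $M_2$ are symmetric positive definite and differ in only two entries;*

(ii) *$M_1=M_2$ is skew-symmetric, so that $G$ is affine in each variable.*

*Proof.* In each case we define an operator depending affinely on a parameter $a$ in a closed interval. The two criteria are its values at the endpoints. Write $T[a]$ for the scalar solution set. By Lemma 1, $E$ is the union of the $T[a]$ over the interval, and $E_*$ is their union over its interior. We show that both sets are convex if $\varphi$ is unsatisfiable, and that neither is convex otherwise.

(i) Put $L=S+2$ and $D=\{(r,\theta,v):|r|\leqslant L,\ 0\leqslant\theta\leqslant1,\ v\in\theta Q\}$. For $|a|\leqslant L$, take the gradient of
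$$h_a=\frac{r^2}2+\frac{L^2+1}2\big(\theta^2+\|v\|^2\big)+t(v)-\theta+a\big(r\theta-r-2s(v)\big).$$
The Hessian is positive definite, and only its two entries for the pair $(r,\theta)$ depend on $a$. Hence each $T[a]$ is a single point.

At $(r,0,0)$ the derivative with respect to $r$ is $r-a$. So, for $|r|<L$, this point can belong to $T[a]$ only if $a=r$. At $(a,0,0)$, the derivative in the direction $(0,1,v)$ is
$$t(v)-s(v)^2+(a-s(v))^2-1.\tag{9}$$
Thus $T[a]=\{(a,0,0)\}$ exactly when (9) is nonnegative for all $v\in Q$.

If $\varphi$ is unsatisfiable, this holds for every $a$. Then $E$ is a closed segment and $E_*$ is an open segment. If $\varphi$ is satisfiable, it still holds for $a=\pm(S+1)$, but it fails for $a=s^*$. Hence $(\pm(S+1),0,0)\in E_*$, while $(s^*,0,0)\notin E$.

(ii) Denote by $\widehat D$ the polytope constructed for Theorem 2. The affine map $(\pi,\theta_+-\theta_-)$ has rank three. Complete it to a rational affine coordinate system $(\sigma,a,v)$, and write the inequalities of $\widehat D$ as
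$$U\sigma+ac+Vv\leqslant b.$$
For each $|a|<1$ they have a strict solution $(\sigma^a,a,v^a)$. To obtain one, choose $\theta_0,\theta_\pm>0$ with $\theta_+-\theta_-=a$, and use the centres in Lemmas 3 and 4.

Let $P(a)$ be the set of $\sigma$ for which some $v$ is feasible. It is the union of the sets $\theta_0P_0+\theta_+P_++\theta_-P_-$ over all convex coefficients with $\theta_+-\theta_-=a$. On $\frac12(P_++P_-)$ we have $0\leqslant\sigma_1\leqslant S$ and $|\sigma_2|\leqslant S^2/2$. By (5) this set lies in $P_0$, and so $P(0)=P_0$.

Put $W=\{w:0\leqslant w_j\leqslant1,\ V^\top w=0\}$ and $D=[-2\Lambda,2\Lambda]^2\times W\times[0,1]$. The square contains every $P(a)$. For $|a|\leqslant1/2$, take the operator
$$(\sigma,w,z)\longmapsto(U^\top w,\ b-U\sigma-ac,\ a).$$
Its matrix is skew-symmetric and independent of $a$. A point belongs to $T[a]$ exactly when $z$ minimizes $az$ on $[0,1]$ and $(\sigma,w)$ is a saddle point of
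$$\langle w,U\sigma+ac-b\rangle,$$
with $\sigma$ minimizing and $w$ maximizing.

The maximum over $W$ is nonnegative, and by Farkas' lemma it is zero exactly when $\sigma\in P(a)$. So the value of this game is zero. Every nonzero $w\in W$ gives a negative payoff against $\sigma^a$, so only $w=0$ is optimal. Consequently,
$$T[a]=P(a)\times\{0\}\times Z(a),$$
where $Z(a)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $a>0$, $a=0$ or $a<0$.

If $\varphi$ is unsatisfiable, fact (b) gives $P(a)\subset P_0$ for all $a$. Then $E=E_*=T[0]$ is convex. If $\varphi$ is satisfiable, (8) shows that $\frac34P_0+\frac14P_+\subset P(1/4)$ contains a point $\sigma\notin P_0$. For any $\sigma'\in P_0$, the points $(\sigma,0,0)$ and $(\sigma',0,1)$ belong to $E_*$. A point strictly between them and close to the first has $0<z<1$ and has its first component outside $P_0$. It does not belong to $E$. □

## 5. Lower bound for many criteria

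THEOREM 4. *When $m$ is part of the input, deciding convexity of $E$, or of $E_*$, is $\forall\mathbb R$-hard. This holds even if $D$ is a box and all $M_i$ are symmetric positive definite.*

We begin with a lemma. For a nonnegative vector $\mu$, write $|\mu|$ for the sum of its coordinates.

LEMMA 5. *The following problem is $\exists\mathbb R$-hard. Given rational linear forms $a_l,c_l,d_l$ on $\mathbb R^r$, $l=1,\dots,p$, with $d_l(\mu)\geqslant|\mu|$ and $|c_l(\mu)|\leqslant|\mu|/2$ on $\mathbb R^r_+$, decide whether*
$$\psi(\mu)=\sum_{l=1}^p\frac{a_l(\mu)c_l(\mu)}{d_l(\mu)}$$
*is negative for some nonzero $\mu\geqslant0$.*

*Proof.* By Lemma 2(ii) and an affine substitution, solvability of rational quadratic equations in a unit cube is $\exists\mathbb R$-hard. For each pair $i\leqslant j$, introduce a variable equal to $((u_i+u_j)/2)^2$. The original equations then become affine. For each variable $u$, also add a variable $u'$ and the equation $u+u'=1$.

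We obtain an equivalent system in, say, $k$ nonnegative variables. Every equation has the form $\beta=\alpha^2$, where $\beta$ is affine and $\alpha$ is either zero or the mean of two, possibly equal, variables.

Let $F$ be the sum of the squared residuals $(\beta-\alpha^2)^2$. At a point of $\mathbb R^k_+$ outside the simplex $\{u\geqslant0:|u|\leqslant2k\}$, some variable exceeds $2$, and so $F\geqslant1$. Apply Lemma 2(iii) on this simplex, after scaling and clearing denominators. It gives a polynomially bounded integer $N$, computable in polynomial time, such that
$$F\geqslant\delta:=2^{-2^N}\quad\text{on }\mathbb R^k_+\quad\text{if the system is unsolvable.}\tag{10}$$

Append variables $y_0,\dots,y_N$ and the equations $y_0=1/2$ and $y_j=y_{j-1}^2$ for $1\leqslant j\leqslant N$. They have the same form, and their solution $y^*$ has $y_N^*=\delta$. Put $B=k+N+1$. On the simplex $\Sigma=\{(u,y)\geqslant0:|u|+|y|\leqslant B\}$ we have $0\leqslant\alpha\leqslant B$ in every equation. Define
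$$\psi=\sum\frac{(\beta-\alpha^2)^2}{(\alpha+1)(\alpha+2)(\alpha+3)}-\gamma^2,\qquad\gamma=\frac{y_N}{2(B+3)^{N+2}},$$
where the sum runs over all equations. If the system has a solution $u$, then $(u,y^*)\in\Sigma$ and $\psi(u,y^*)<0$.

Suppose that the system is unsolvable. At a point of $\Sigma$, let $\rho$ be the Euclidean norm of the vector of all residuals. Then $|y_0-y_0^*|\leqslant\rho$ and
$$|y_j-y_j^*|\leqslant\rho+(B+1)|y_{j-1}-y_{j-1}^*|.$$
By induction, $|y_N-\delta|\leqslant(B+2)^N\rho$. By (10), $\delta\leqslant\sqrt\delta\leqslant\rho$. Hence $0\leqslant\gamma\leqslant\rho/(B+3)^2$, and
$$\psi\geqslant\frac{\rho^2}{(B+3)^3}-\frac{\rho^2}{(B+3)^4}\geqslant0.$$

It remains to put $\psi$ into the required form. Partial fractions in $\alpha$ give
$$\frac{(\beta-\alpha^2)^2}{(\alpha+1)(\alpha+2)(\alpha+3)}=\alpha-6+\frac{(\beta-1)^2}{2(\alpha+1)}-\frac{(\beta-4)^2}{\alpha+2}+\frac{(\beta-9)^2}{2(\alpha+3)}.$$
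Thus $\psi$ is a sum of terms $a_lc_l/d_l$, where $a_l,c_l,d_l$ are affine and $d_l\geqslant1$ on $\Sigma$. Moving a constant factor from $c_l$ to $a_l$, we may assume that $|c_l|\leqslant1/2$ on $\Sigma$. In the barycentric coordinates $\mu$ of $\Sigma$, these functions are linear forms, and $\psi$ extends by positive homogeneity. □

*Proof of Theorem 4.* Take an instance of Lemma 5. Let $\kappa\geqslant1$ bound the absolute values of the coefficients of all $a_l$, and put $K=7p^2\kappa^2$. Let
$$D=[-1,1]^p\times[0,1],$$
with points $(x,z)$, and let $D_0$ be the facet $z=0$.

The criteria are the gradients of two families of quadratic functions. For each unit vector $e_i\in\mathbb R^r$, take
$$h_i(x,z)=\sum_{l=1}^p\Big(\tfrac12d_l(e_i)x_l^2-c_l(e_i)x_l+a_l(e_i)x_lz\Big)+\tfrac12Kz^2.$$
Its Hessian is positive definite, since $d_l(e_i)\geqslant1$ and $K>p\kappa^2$. For each of the $2p$ vertices $w^j$ of $O=\{w\in\mathbb R^p:\sum_l|w_l|\leqslant2p\}$, take
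$$h'_j(x,z)=\tfrac12\|x-w^j\|^2+\tfrac12z^2+Kz.$$
Write a weight as $\lambda=(\mu,\nu)$, according to the two families. On $D_0$ we have
$$\frac{\partial h_\lambda}{\partial x_l}=d_l(\mu)x_l-c_l(\mu)+\sum_j\nu_j(x_l-w^j_l),\qquad\frac{\partial h_\lambda}{\partial z}=\sum_la_l(\mu)x_l+K|\nu|.\tag{11}$$

We first show that $D_0\subset E_*$. Let $(x,0)\in D_0$. Then $x\in\operatorname{int}O$. For small $\mu>0$, the point with coordinates $x_l+d_l(\mu)x_l-c_l(\mu)$ also lies in $\operatorname{int}O$. It therefore equals $\sum_j\nu_jw^j$ with $\nu>0$ and $|\nu|=1$. The $x$-derivatives in (11) vanish, and the $z$-derivative is positive if $\mu$ is small enough. So $(x,0)\in T(\mu,\nu)$.

Next, let $(x(\lambda),0)$ be the minimizer of $h_\lambda$ on $D_0$, and let $\zeta(\lambda)$ be the $z$-derivative there. The unique point of $T(\lambda)$ lies in $D_0$ if and only if $\zeta(\lambda)\geqslant0$. If $\mu=0$, then $\zeta(\lambda)=K|\nu|>0$.

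If $\mu\neq0$, put $x_l^0=c_l(\mu)/d_l(\mu)\in[-1/2,1/2]$. The zero of the $x_l$-derivative in (11) differs from $x_l^0$ by
$$\frac{\sum_j\nu_j(w_l^j-x_l^0)}{d_l(\mu)+|\nu|}.$$
The coordinate $x_l(\lambda)$ is the point of $[-1,1]$ nearest to that zero. Hence
$$|x_l(\lambda)-x_l^0|\leqslant\frac{3p|\nu|}{|\mu|}.\tag{12}$$
Since $\sum_la_l(\mu)x_l^0=\psi(\mu)$ and $|a_l(\mu)|\leqslant\kappa|\mu|$, it follows that
$$\big|\zeta(\lambda)-\psi(\mu)-K|\nu|\big|\leqslant3p^2\kappa|\nu|\leqslant K|\nu|.\tag{13}$$
If $\psi\geqslant0$, then $\zeta(\lambda)\geqslant0$ for every weight. Thus $E=E_*=D_0$ is convex.

Suppose now that $\psi$ takes a negative value. By continuity it does so at some $\mu>0$. By (13), $\zeta(\mu,\nu)<0$ for small $\nu>0$. So $E_*$ contains a point with $z>0$. It also contains the corner $o=(1,\dots,1,0)$. We claim that the segment between these two points is not contained in $E$.

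Otherwise there are points of $E$ with $z>0$ that converge to $o$. At each of them, the $z$-derivative of the corresponding $h_\lambda$ is nonpositive. Normalize the weights and pass to a convergent subsequence. We obtain a weight $\lambda=(\mu,\nu)$ with $o\in T(\lambda)$ and $\zeta(\lambda)\leqslant0$. Then $\mu\neq0$. As $x_1(\lambda)=1$, (12) gives $|\mu|\leqslant6p|\nu|$, and in particular $\nu\neq0$. By (11),
$$\zeta(\lambda)\geqslant-p\kappa|\mu|+K|\nu|\geqslant(K-6p^2\kappa)|\nu|>0,$$
a contradiction. Thus neither $E$ nor $E_*$ is convex, and Lemma 5 completes the proof. □

COROLLARY. *The table in Section 1 holds for both $E$ and $E_*$. Unless $\mathrm{NP}=\mathrm{coNP}$, no sufficient condition for convexity that has certificates of polynomial size, verifiable in polynomial time, covers all convex instances. This is so even for three linear criteria, and for two strongly convex quadratic ones.*

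*Proof.* Repeating a criterion changes neither $E$ nor $E_*$, so the lower bounds in Theorems 2 and 3 persist for larger $m$. Theorems 1–4 now give the table. A sufficient condition of the stated kind that covered all convex instances would place a coNP-complete problem in NP. □
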